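# The Exact Regret Constant of Safe Piecewise i.i.d. Bandits with Global Changepoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukherjee (2022) gives a logarithmic regret bound for safety constrained bandits in which all arms change at the same times. We determine the best possible leading constant of such a bound, for every instance with Gaussian rewards. The natural guess combines the Lai–Robbins bound on each segment with Lorden's delay bound at each change, and this guess is false. Raising an alarm requires $\log T$ nats of evidence, but abandoning the former best arm requires $2\log T$, which may be collected on both sides of the changepoint. The optimal constant is the value of an explicit convex program that couples adjacent segments. Safety adds one constraint, on the first segment only. With two arms, a single algorithm attains the constant on every instance. With three or more arms no algorithm does, although one always comes within a factor $5/4$.

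## 1 Introduction

A news site chooses among several page layouts. It has promised never to fall far behind its house layout in total clicks. From time to time the readership shifts, and the click rate of every layout moves. Suppose that the layout which has led for weeks has a very bad hour. The site would like to count that hour as evidence against the layout. However, the hour drew attention because it was bad, and a long deployment contains some such hours by chance. How much more evidence is needed before the layout is retired?

We study this question in the global changepoint setting of Mukherjee (2022). The arms are $0,1,\dots,K$, and arm $0$ is a baseline of unknown mean. In round $t\le T$ the learner pulls an arm $I_t$ and observes a reward with mean $\mu_{I_t}(t)$. The means are constant between changepoints, and all of them move at each changepoint. For a risk parameter $\alpha\in(0,1]$, the learner must satisfy

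$$\sum_{s=1}^t\mu_{I_s}(s)\ \ge\ (1-\alpha)\sum_{s=1}^t\mu_0(s)\qquad\text{for all }t\le T \tag{1}$$

with probability at least $1-1/T$. The choice $\alpha=1$ gives the unconstrained problem.

A pull of a suboptimal arm can serve several purposes. It can show that the arm is suboptimal, reveal a change, confirm a change, or protect (1). An exact constant requires knowing when one pull can serve more than one of them. We make the following contributions.

1) We prove an instance dependent lower bound $C(\mu)\log T$. It contains a new *confirmation* constraint, which follows from neither the Lai–Robbins bound nor the delay bound.

2) We construct a safe algorithm that matches this bound, including the constant, on any given instance. It keeps polylogarithmic regret on all other instances.

3) We show that one algorithm can attain $C(\mu)$ on all instances simultaneously if and only if there are exactly two arms. For any number of arms, an explicit algorithm attains $\frac54C(\mu)$.

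## 2 Related Works

If arms may change one at a time, regret of order $\sqrt T$ is unavoidable (Garivier and Moulines, 2011), and detection based algorithms use forced exploration (Besson et al., 2022). Mukherjee and Maillard (2019) showed that global changes permit logarithmic regret. Komiyama et al. (2024) also avoid forced exploration under global changes, and they cover gradual drift. Mukherjee (2022) added the constraint of Wu et al. (2016), with a gap dependent upper bound and a gap independent lower bound. None of these works identifies the leading constant on an instance with a changepoint. To our knowledge it was unknown even for $\alpha=1$.

Exact constants are classical for stationary bandits (Lai and Robbins, 1985), structured bandits (Graves and Lai, 1997; Combes et al., 2017) and detection delay (Lorden, 1971; Lai, 1998). Gopalan et al. (2021) study delay under bandit feedback. A price of $\log T$ for each unknown change location is familiar in source coding (Merhav, 1993). Logarithmic prices per change also appear in recent bounds for mean tracking (Gafni et al., 2026) and satisficing regret (Zhang et al., 2026). Our confirmation constraint shows that this location price adds to the Lai–Robbins price within a single change of measure.

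Our algorithm borrows the pattern of estimating, following an allocation, and falling back from Lattimore and Szepesvári (2017). Its tests are generalized likelihood ratio tests, as in Garivier and Kaufmann (2016). Its safety guard checks the budget over a confidence set, as in Wu et al. (2016) and Kazerouni et al. (2017). See also Cheng (2026) on uncertain baselines.

**Notations:** Let $L=\log T$ and $K\ge1$. The reward of arm $i$ in round $t$ is $X_i(t)=\mu_i(t)+Z_i(t)$, where the $Z_i(t)$ are independent standard Gaussians. An exact constant needs a specific reward family. Mukherjee (2022) assumes bounded rewards, but uses this Gaussian family for the lower bound. We state (1) for means, as Wu et al. (2016) do in the stochastic setting. The *budget* is the left side of (1) minus the right side.

A *batch* $B$ is an arm together with an interval of rounds. It has length $|B|$ and average reward $\bar X_B$. We put

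$$V(B,x)=|B|(\bar X_B-x)^2,$$

with $V=0$ for an empty batch.

## 3 Global Changepoint Setting

An *instance* is a sequence $\mu=(\boldsymbol\mu_0,\dots,\boldsymbol\mu_G)$ of vectors $\boldsymbol\mu_g=(\mu_{i,g})_i\in(0,1)^{K+1}$, where $G\ge0$. Each vector has a unique best arm $i_g^*$, with mean $\mu_g^*$. The optimality gaps and changepoint gaps are

$$\Delta^{opt}_{i,g}=\mu_g^*-\mu_{i,g},\qquad \Delta^{chg}_{i,g}=|\mu_{i,g}-\mu_{i,g-1}|.$$

Changes are global, meaning that $\Delta^{chg}_{i,g}>0$ for all $i$ and all $g\ge1$.

A *placement* is a sequence $1=t_0<t_1<\dots<t_{G+1}=T+1$ with $t_{g+1}-t_g\ge L^5$. Segment $g$ is $[t_g,t_{g+1})$, and its mean vector is $\boldsymbol\mu_g$. Let $N_{i,g}$ be the number of pulls of arm $i$ in segment $g$. The regret of a policy $\pi$ is

$$R_T(\pi,\mu)=\max_{\text{placements}}\ \sum_{g}\sum_i\Delta^{opt}_{i,g}\,\mathbb E[N_{i,g}].$$

Policies know $T$, $K$ and $\alpha$. A policy is *admissible* if the following hold on every instance $\mu$:

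- $R_T(\pi,\mu)\le T^{o(1)}$.
- For all large $T$ and every placement, (1) holds with probability at least $1-1/T$.

Safety enters through one number. For $\alpha<1$ and $0<y\le1$, write $\beta=(1-\alpha)y$ and

$$\psi(y)=\inf_{0\le x<\beta}\frac{\alpha y\,(\mu_0^*-x)^2}{\beta-x}=\frac{\alpha}{1-\alpha}\cdot\begin{cases}(\mu_0^*)^2,&\beta\le\mu_0^*/2,\\ 4\beta(\mu_0^*-\beta)_+,&\beta>\mu_0^*/2.\end{cases}$$

Then define

$$\Gamma=\inf_{0<y\le1}\big\{(y-\mu_{0,0})^2+\psi(y)\big\}.$$

When $i_0^*\ne0$, the number $\Gamma$ is positive and is Lipschitz in $(\mu_{0,0},\mu_0^*)$. For $\alpha=1$ we put $\Gamma=\infty$.

An *allocation* $n$ assigns a number $n_{i,g}\in(0,\infty)$ to each arm $i\ne i_g^*$, standing for $n_{i,g}L$ pulls. We set $n_{i_g^*,g}=\infty$. The allocation is *feasible* if it satisfies

$$\begin{aligned}
&\text{(E) exploration:}&& n_{i,g}\,(\Delta^{opt}_{i,g})^2\ge2&&\text{for all }g\text{ and }i\ne i_g^*,\\
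&\text{(D) detection:}&& n_{i^*_{g-1},g}\,(\Delta^{chg}_{i^*_{g-1},g})^2\ge2&&\text{whenever }i_g^*\ne i_{g-1}^*,\\
&\text{(C) confirmation:}&& \sum_{i=0}^K\frac{(\Delta^{chg}_{i,g})^2}{1/n_{i,g-1}+1/n_{i,g}}\ge4&&\text{whenever }i_g^*\ne i_{g-1}^*,\\
&\text{(S) safety:}&& n_{0,0}\,\Gamma\ge2&&\text{if }i_0^*\ne0.
\end{aligned}$$

Finally, let

$$\operatorname{cost}(n)=\sum_g\sum_{i\ne i_g^*}\Delta^{opt}_{i,g}\,n_{i,g},\qquad C(\mu)=\min_{n\text{ feasible}}\operatorname{cost}(n).$$

The feasible set is nonempty, closed and convex, and the cost has bounded sublevel sets on it. Hence the minimum is attained.

### 3.1 Safe Confirmed Restart Algorithm

The Safe Confirmed Restart (SCR) algorithm takes a *plan* as input. A plan is a sequence of measurable maps $\Pi_p$, where $\Pi_p$ sends $p+1$ mean vectors to a vector in $[0,\infty]^{K+1}$. The parameters are

$$\eta=L^{-1/10},\qquad h_k=2(1+k\eta)L\ \ (k=1,2,3),\qquad m=\lceil\sqrt L\rceil,\qquad w=\lceil L^2\rceil,\qquad M=\lceil L^3\rceil.$$

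We use two subroutines.

- **Survey$(k)$** pulls the baseline $\lceil Kk/\alpha\rceil$ times and then every other arm $k$ times. It returns the empirical means.
- **Monitor$(j,r,h)$** pulls arm $j$ until, for some $k\le w$, the batch $W$ formed by the last $k$ pulls of this call has $V(W,r)\ge h$. It then raises an alarm and returns such a $W$.

Under any constant mean vector in $[0,1]^{K+1}$, every prefix of a survey contributes a nonnegative amount to the budget.

**Algorithm 1 (SCR).** For phases $p=0,1,2,\dots$:

1. Let $\hat{\boldsymbol\mu}_p$ be the output of Survey$(m)$ and let $j_p$ be its best arm. Put $\hat n=\Pi_p(\hat{\boldsymbol\mu}_0,\dots,\hat{\boldsymbol\mu}_p)$.
2. Pull one batch $B_{i,p}$ of each arm: first the baseline, then $j_p$ if $j_p\neq0$, then the rest. The batch of $j_p$ has length $M$, and $r_p$ denotes its average. Every other batch has length $\min\{w,\lceil h_3\hat n_i/2\rceil\}$. If $p\geq1$ and $j_{p-1}\ne j_p$, reduce the length for $j_{p-1}$ by $|W_p|$, but not below zero.
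3. Run the tests of Section 3.2. If one fails, enter the fallback.
4. Let $W_{p+1}$ be the output of Monitor$(j_p,r_p,h_3)$.

*Fallback.* Repeat the following until round $T$. Run Survey$(w)$, pull its best arm $j$ for $M$ rounds with average $r$, and run Monitor$(j,r,16L)$.

### 3.2 Changepoint Confirmation

SCR reuses the window $W_p$ that raised the alarm. This window was selected for being extreme, and it may begin before the change. We therefore measure the misfit of a mean vector $\lambda\in[0,1]^{K+1}$ in phase $p$ by

$$F_p(\lambda)=\sum_{i=0}^KV(B_{i,p},\lambda_i)+\min_{W_p=W'\cup W''}\big\{V(W',r_{p-1})+V(W'',\lambda_{j_{p-1}})\big\}.$$

The minimum is over splits into a prefix $W'$ and a suffix $W''$, either of which may be empty. This term is absent for $p=0$. Step 3 runs two tests.

- **Best arm test:** $F_p(\lambda)\ge h_1$ for every $\lambda$ with $\max_{i\ne j_p}\lambda_i\ge\lambda_{j_p}$.
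- **Confirmation test** (for $p\ge1$)**:** $F_{p-1}(\lambda)+F_p(\lambda)\ge2h_1$ for every $\lambda$.

Step 2 of phase $0$ also has a **guard**. Before each non-baseline pull, SCR computes $F_0$ from the parts of the batches observed so far. It enters the fallback instead of pulling if, for some $\lambda$ with $F_0(\lambda)<h_1$, the pull would make the budget negative under constant means $\lambda$.

### 3.3 Regret Analysis for SCR

A plan is *regular at $\mu$, with allocation $n$,* if two conditions hold. The numbers $n_{i,g}=\Pi_g(\boldsymbol\mu_0,\dots,\boldsymbol\mu_g)_i$ for $i\ne i_g^*$ form a feasible allocation. These coordinates of the plan are also Lipschitz near $\mu$.

**Theorem 1.** *For every plan, SCR is admissible and has regret $O(\log^3T)$ on every instance. If the plan is regular at $\mu$ with allocation $n$, then*

$$\limsup_{T\to\infty}\frac{R_T(\mathrm{SCR},\mu)}{\log T}\le\operatorname{cost}(n).$$

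**Theorem 2 (Lower bound).** *For every admissible policy $\pi$ and every instance $\mu$,*

$$\liminf_{T\to\infty}\frac{R_T(\pi,\mu)}{\log T}\ge C(\mu).$$

The proofs are in Appendices A.2 and A.3. The lower bound uses only placements whose segments have length $\Omega(T)$.

Constraint (C) arises when the best mean drops. The learner must then rule out that nothing has changed and the old best arm was merely unlucky. Such bad luck could occur at order $T$ different times, and being misled by it costs order $T$. Its probability at a typical time must therefore be at most $T^{-2+o(1)}$.

A constant plan that outputs a minimizer of the program for $\mu$ is regular at $\mu$. The two theorems thus give the following.

**Corollary 1.** *For every instance $\mu$, the minimum of $\limsup_T R_T(\pi,\mu)/\log T$ over admissible policies is exactly $C(\mu)$.*

Theorem 2 of Mukherjee (2022) charges every arm $i$ an amount $\max_j\Delta^{opt}_i/(\Delta^{chg}_j)^2$ at every changepoint. It also has a safety term for every arm and segment. In comparison, Theorem 3 below gives

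$$C(\mu)\le\frac54\Bigg[\sum_g\sum_{i\ne i_g^*}\frac2{\Delta^{opt}_{i,g}}+\sum_{g\ge1}\frac{2\Delta^{opt}_{i^*_{g-1},g}}{(\Delta^{chg}_{i^*_{g-1},g})^2}+\frac{2\Delta^{opt}_{0,0}}{\Gamma}\Bigg],$$

where the last term is zero if $i_0^*=0$. Only the former best arm pays for detection. If $\mu_0^*/2\le\mu_{0,0}<\mu_0^*$, then $\Gamma=4\alpha\mu_{0,0}\Delta^{opt}_{0,0}+O(\alpha^2)$ as $\alpha\to0$. The safety term is then asymptotic to $1/(2\alpha\mu_{0,0})$, whatever the values of $K$ and $G$.

## 4 One Policy for All Instances

The policy in Corollary 1 is tuned to $\mu$. In stationary bandits such tuning is unnecessary. Here (C) involves samples taken in segment $g-1$, before $\boldsymbol\mu_g$ can be known, so the question needs a separate answer.

Let $\underline n$ be the coordinatewise smallest allocation satisfying (E), (D) and (S). Its cost $C_0(\mu)$ is the constant one would predict without confirmation. When $i_g^*\ne i_{g-1}^*$, write

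$$\kappa^{new}_g=(\Delta^{chg}_{i_g^*,g})^2,\qquad \kappa^{old}_g=(\Delta^{chg}_{i_{g-1}^*,g})^2.$$

The *greedy allocation* $n^\circ$ equals $\underline n$, except that at these changepoints, in increasing order of $g$,

$$n^\circ_{i^*_{g-1},g}=\max\Bigg\{\underline n_{i^*_{g-1},g},\ \frac{4-\kappa^{new}_g\,n^\circ_{i_g^*,g-1}}{\kappa^{old}_g}\Bigg\}. \tag{2}$$

The old and new best arms alone then satisfy (C). The entries for segment $g$ depend only on $\boldsymbol\mu_0,\dots,\boldsymbol\mu_g$, and they are locally Lipschitz. So (2) defines a plan that is regular at every instance, with arbitrary values on inputs that are not instances. This plan uses no prior knowledge of $G$ or of the gaps.

**Theorem 3.** *On every instance, SCR with the greedy plan satisfies*

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\operatorname{cost}(n^\circ)\le\tfrac54C_0(\mu)\le\tfrac54C(\mu).$$

*With two arms ($K=1$), we have $\operatorname{cost}(n^\circ)=C(\mu)$ on every instance.*

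**Theorem 4.** *For every $K\ge2$ and $\alpha\in(0,1]$ there is an instance $\mu=(\boldsymbol\mu_0,\boldsymbol\mu_1)$ with the following property. Every admissible policy that attains the optimal constant on the stationary instance $(\boldsymbol\mu_0)$ has*

$$\liminf_{T\to\infty}\frac{R_T(\pi,\mu)}{\log T}\ge C(\mu)+35.$$

The proofs are in Appendices A.4 and A.5.

## 5 Examples

**Confirmation is a real cost.** Take two arms whose means move from $(0.900,0.898)$ to $(0.889,0.899)$. After the change, (E) asks for $20000\,L$ pulls of arm $0$ and (D) asks for about $16529\,L$. The optimal allocation (2) uses about $28926\,L$. Hence $C_0=1200$, while $C\approx1289$.

**Confirmation can nearly double the pulls.** Let the means move from $(0.9,\,0.9-\epsilon-\epsilon^2)$ to $(0.4,\,0.9-\epsilon)$. As $\epsilon\to0$ we have $\underline n_{0,1}\to8$ and $n^\circ_{0,1}\to16$.

## 6 Conclusion and Future Works

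We have found the best leading constant for safe Gaussian bandits with global changepoints, and determined when one policy can attain it everywhere. The guarantees are asymptotic for each fixed instance. The upper bound uses a known horizon and segments of length at least $\log^5T$, which is a stronger separation than in Mukherjee (2022). Other reward families and finite time bounds remain open. So does the best ratio to $C(\mu)$ attainable by one policy with three or more arms, which lies in $(1,5/4]$.

## A Appendix

Throughout, $T$ is large. Asymptotic notation may depend on the instances, $K$, $\alpha$ and the plan. It is uniform over placements.

### A.1 Probability Tools

Markov's inequality, applied to the moment generating function of a chi-square variable, gives

$$\mathbb P(\chi^2_k\ge x)\le L^{k/2}e^{-(1-1/L)x/2}. \tag{3}$$

Let $P$ and $Q$ be the laws of the history up to round $t$ under mean sequences $\mu$ and $\nu$. The chain rule gives

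$$\mathrm{KL}(P,Q)=\tfrac12\sum_{s\le t}\mathbb E_P\big(\mu_{I_s}(s)-\nu_{I_s}(s)\big)^2.$$

Now let $(P_\theta,Q_\theta,A_\theta)$ be pairs of laws and events, indexed by a random $\theta$. Let $\bar p$ and $\bar q$ be the averages of $P_\theta(A_\theta)$ and $Q_\theta(A_\theta)$. Data processing and joint convexity give (Garivier et al., 2019; Gerchinovitz et al., 2020)

$$\mathbb E_\theta\,\mathrm{KL}(P_\theta,Q_\theta)\ge\bar p\log(1/\bar q)-\log2. \tag{4}$$

Finally, if $\Lambda=\log(dP/dQ)$ on a $\sigma$-field containing $A$, then

$$P(A)\le e^xQ(A)+P(\Lambda>x). \tag{5}$$

### A.2 Proof of Theorem 1

**Step 1 (Good event).** For a nonempty batch $B$ of arm $i$, whether or not it is pulled, let $z(B)=|B|^{-1/2}\sum_{t\in B}Z_i(t)$. For a family of disjoint batches, let $\|z\|$ be the Euclidean norm of these values. Call a batch *near $s$* if it lies in $[s-L^4,s+L^4]$. Let $\xi$ be the event that all of the following hold.

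- (a) Every batch has $|z(B)|\le3\sqrt L$.
- (b) For each $0\le g\le G$, every family of at most $K+3$ disjoint batches near $t_g$ has $\|z\|<\sqrt{h_1}-4$.
- (c) For each $0\le g\le G$ and $s\le T$, every family of at most $2K+6$ disjoint batches, each near $t_g$ or near $s$, has $\|z\|<\sqrt{2h_1}-4$.

The three conditions involve $O(T^2)$, $L^{O(1)}$ and $TL^{O(1)}$ deterministic families. By (3) and $\eta L=L^{9/10}$,

$$\mathbb P(\xi^c)\le T^{-5/2+o(1)}+T^{-1}e^{-\eta L+O(\sqrt L)}=o(1/T).$$

Suppose $r$ is the average of $M$ consecutive rewards of one arm with common mean $x$. By (a),

$$\sqrt w\,|r-x|\le4. \tag{6}$$

**Step 2 (The run on $\xi$).** We show by induction that each changepoint $t_g$, $g\ge1$, finds SCR monitoring $i^*_{g-1}$ with a reference $r$ measured in segment $g-1$. The pulls that precede monitoring in a phase, or in a fallback iteration, take at most $2M$ rounds.

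Assume the claim at $t_g$. Then an alarm occurs within $w$ rounds. Indeed, the first $w$ rewards after the change would give

$$\sqrt V\ge\sqrt w\,\Delta^{chg}_{i^*_{g-1},g}-3\sqrt L-4\ge4\sqrt L,$$

which reaches both monitoring thresholds. So a phase or a fallback iteration starts by round $t_g+w$. For $g=0$, phase $0$ starts at $t_0$. Three observations describe the rest of segment $g$.

*(i) A fallback iteration whose first $2M$ rounds lie in segment $g$ selects $i_g^*$ and raises no alarm in that segment.* By (a), its survey errors are $O(L^{-1/2})$. By (a) and (6), its windows have $\sqrt V\le3\sqrt L+4<4\sqrt L$.

*(ii) If a phase $p$ opens segment $g$, then $F_p(\boldsymbol\mu_g)<h_1$.* Split $W_p$ at $t_g$. By (6) and the triangle inequality, $\sqrt{F_p(\boldsymbol\mu_g)}\le\|z\|+4$ for a family covered by (b). Hence passing the best arm test implies $j_p=i_g^*$. If a test or the guard fails, then (i) applies.

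*(iii) If that phase raises an alarm inside segment $g$, then phase $p+1$ fails the confirmation test, unless the horizon ends first.* By (6), the alarm window has $|z|\ge\sqrt{h_3}-4$. By (b), it is not near any $t_k$ with $0\le k\le G$. So the alarm round $s$ exceeds $L^4$, and it is at least $L^4-w$ rounds before any later changepoint. Phase $p+1$ and the start of the fallback therefore fit inside segment $g$. Split $W_p$ as in (ii), and split $W_{p+1}$ with an empty prefix. Then (c) gives

$$\sqrt{F_p(\boldsymbol\mu_g)+F_{p+1}(\boldsymbol\mu_g)}\le\|z\|+4<\sqrt{2h_1}.$$

SCR thus enters the fallback, and (i) applies.

This completes the induction. On $\xi$ there are at most $G+3$ phases and fallback iterations in total. The number of suboptimal pulls is therefore at most $2M(G+3)+Gw=O(L^3)$. Since $T\,\mathbb P(\xi^c)=o(1)$, we obtain $R_T=O(L^3)$.

**Step 3 (Safety on $\xi$).** No alarm occurs up to round $L^4$. During this period, surveys, baseline pulls and pulls of $i_0^*$ keep the budget nonnegative. Every other pull has been approved by the guard. By (b), the partial batches satisfy $F_0(\boldsymbol\mu_0)<h_1$, so approved pulls also keep the budget nonnegative. After round $L^4$, the budget is at least $\alpha\mu_{0,0}\lfloor L^4\rfloor-O(L^3)>0$. Hence SCR is admissible.

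**Step 4 (Typical event).** Now let the plan be regular at $\mu$ with allocation $n$. Let $\xi'$ be the event that

- every batch near some $t_g$ has $|z|\le L^{1/8}$, and
- every batch of length at most $w$ has $|z|<\sqrt{h_1}-4$.

By (3), $\mathbb P((\xi')^c)=o(L^{-3})$. We work on $\xi\cap\xi'$, where case (iii) cannot occur. We show by induction that no guard or test fails, so that phase $g$ opens segment $g$.

The survey errors are at most $L^{1/8}/\sqrt m=o(\eta)$. Hence $j_g=i_g^*$, and the planned values are $n_{i,g}(1+o(\eta))$.

For $g\ge1$, write $\ell=i^*_{g-1}$ and $c=\Delta^{chg}_{\ell,g}$. Suppose $W_g$ has $a$ rounds before $t_g$ and $b\ge1$ rounds from $t_g$ on. This window raised the alarm, and no window did so one round earlier. Therefore

$$\frac{bc}{\sqrt{a+b}}\ge\sqrt{h_3}-L^{1/8}-4,\qquad c\sqrt{b-1}\le\sqrt{h_3}+L^{1/8}+4.$$

These inequalities imply

$$b=\frac{h_3}{c^2}\big(1+O(L^{-3/8})\big),\qquad a=O(L^{5/8}). \tag{7}$$

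Put $S_{i,g}=|B_{i,g}|+|W_g|\,\mathbf 1\{i=\ell\}$, omitting window terms when $g=0$. Then

$$|W_g|\,c^2\ge h_2\ \ (g\ge1),\qquad S_{i,g}\ge h_2n_{i,g}/2\ \ (i\ne i_g^*),\qquad S_{i_g^*,g}\ge M. \tag{8}$$

Define

$$Q_g(\lambda)=\sum_iS_{i,g}(\mu_{i,g}-\lambda_i)^2,$$

$$\Phi_g(\lambda)=\sum_i|B_{i,g}|(\mu_{i,g}-\lambda_i)^2+|W_g|\min\{c^2,(\mu_{\ell,g}-\lambda_\ell)^2\}.$$

By (8), for each $\lambda$,

$$\Phi_g(\lambda)=Q_g(\lambda)\quad\text{or}\quad\Phi_g(\lambda)\ge h_2. \tag{9}$$

Consider any batch $B$ of an arm $i$ that appears in $F_g$, including either part of a split. It satisfies

$$\sqrt{|B|}\,|\bar X_B-\mu_{i,g}|\le L^{1/8}+\sqrt a=O(L^{5/16}).$$

Replace each $\bar X_B$ in $F_g$ by $\mu_{i,g}$, and replace $r_{g-1}$ by $\mu^*_{g-1}$. The resulting expression is linear in the split point, and its minimum is $\Phi_g$. By (6) and the triangle inequality,

$$\sqrt{F_g(\lambda)}\ge\sqrt{\Phi_g(\lambda)}-O(L^{5/16})\qquad\text{uniformly in }\lambda. \tag{10}$$

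The same bound holds for $F_{g-1}+F_g$, and for the partial batches seen by the guard. The difference $\sqrt{h_2}-\sqrt{h_1}$ has order $L^{2/5}$, which dominates the error in (10). It therefore suffices to prove $\Phi_g\ge h_2-O(1)$ for the best arm test and the guard, and $\Phi_{g-1}+\Phi_g\ge2h_2-O(1)$ for confirmation.

In each case we may assume that the functions $\Phi_k$ involved are at most $2h_2$ at $\lambda$. Once the batch of length $M$ is complete, this forces

$$\lambda_{i_k^*}=\mu_k^*+O(1/L). \tag{11}$$

**Step 5 (The tests pass).** Suppose $\lambda_i\ge\lambda_{i_g^*}$ for some $i\ne i_g^*$. By (8), (11) and (E),

$$Q_g(\lambda)\ge\tfrac12h_2\,n_{i,g}\big(\Delta^{opt}_{i,g}-O(1/L)\big)^2\ge h_2-O(1).$$

By (9), the best arm test passes.

For confirmation, we have (11) for both $k=g-1$ and $k=g$. This is impossible if $i_g^*=i_{g-1}^*$, so assume that these arms differ. Then $(\mu_{\ell,g}-\lambda_\ell)^2=c^2+O(1/L)$. Since $|W_g|=O(L)$, it follows that

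$$\Phi_g\ge Q_g-O(1)\qquad\text{and}\qquad\Phi_g\ge h_2-O(1).$$

If $\Phi_{g-1}\ge h_2$, we are done. Otherwise $\Phi_{g-1}=Q_{g-1}$ by (9). Minimizing over each $\lambda_i$, and then using (8) and (C), gives

$$Q_{g-1}(\lambda)+Q_g(\lambda)\ge\sum_i\frac{(\Delta^{chg}_{i,g})^2}{1/S_{i,g-1}+1/S_{i,g}}\ge2h_2-O(1).$$

**Step 6 (The guard passes).** If $\alpha=1$, the budget is never negative. If $i_0^*=0$, then $M$ baseline pulls precede at most $Kw$ other pulls, and the budget is nonnegative under every $\lambda$.

In the remaining case, (8) and (S) give $S_{0,0}\ge h_2/\Gamma$. Suppose that the next pull makes the budget negative under $\lambda$. Write $y=\lambda_0$ and $x=\lambda_{i_0^*}$.

If this is the $k$-th pull in the batch of $i_0^*$, then $k((1-\alpha)y-x)>\alpha yS_{0,0}$. Hence $x<(1-\alpha)y$, and

$$\Phi_0(\lambda)\ge S_{0,0}(y-\mu_{0,0})^2+(k-1)(\mu_0^*-x)^2\ge S_{0,0}\big[(y-\mu_{0,0})^2+\psi(y)\big]-1\ge h_2-1.$$

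If the pull comes after that batch, then $M(x-(1-\alpha)y)<Kw$. By (11), $(1-\alpha)y\ge\mu_0^*-O(1/L)$, and so $\psi(y)=O(1/L)$. Therefore

$$\Phi_0(\lambda)\ge S_{0,0}(y-\mu_{0,0})^2\ge\frac{h_2}{\Gamma}\big(\Gamma-O(1/L)\big)=h_2-O(1).$$

In both cases $F_0(\lambda)\ge h_1$, so the guard approves the pull.

**Step 7 (Total regret).** On $\xi\cap\xi'$ the surveys use $o(L)$ pulls. Apart from them, a suboptimal arm $i$ is pulled at most $S_{i,g}$ times in segment $g$. We have $S_{i,g}\le(1+o(1))n_{i,g}L$, where the case $i=\ell$ uses (7) and (D). Consequently

$$R_T\le(1+o(1))\operatorname{cost}(n)L+O(L^3)\,\mathbb P((\xi')^c)+T\,\mathbb P(\xi^c)=(\operatorname{cost}(n)+o(1))L.\qquad\blacksquare$$

### A.3 Proof of Theorem 2

Let $U=\lfloor T/(2G+1)\rfloor$. Draw $t_1,\dots,t_G$ independently, with $t_g$ uniform on the integers in $((2g-1)U,2gU]$. The interval $J_g=(2gU,(2g+1)U]$ then always lies in segment $g$. Let $\bar N_{i,g}$ be the average of $\mathbb E[N_{i,g}]$ over this random placement.

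**Lemma 1.** *For an admissible policy, every finite limit point $n$ of $(\bar N_{i,g}/L)_{g,\,i\ne i_g^*}$ is feasible.*

The lemma implies the theorem. Indeed, $R_T\ge\sum\Delta^{opt}_{i,g}\bar N_{i,g}$. If the lower limit of $R_T/L$ is finite, then a subsequence attaining it has a finite limit point $n$, and the lower limit is at least $\operatorname{cost}(n)\geq C(\mu)$.

*Proof of Lemma 1.* Fix $\epsilon\in(0,1)$. Each alternative instance $\nu$ below uses the same times as $\mu$ for the changepoints that it keeps. By admissibility, the expected number of suboptimal pulls is at most $T^{o(1)}$ under both instances, uniformly over placements.

**Step 1 (Exploration).** Obtain $\nu$ by replacing $\mu_{i,g}$ with a value $x\in(\mu_g^*,1)$ different from $\mu_{i,g\pm1}$. Let $A$ be the event that $i_g^*$ is pulled at least $U/2$ times in $J_g$. By Markov's inequality, $P_\mu(A)\to1$ and $P_\nu(A)\le T^{-1+o(1)}$. By (4), $n_{i,g}(x-\mu_{i,g})^2\ge2$. Letting $x\downarrow\mu_g^*$ gives (E).

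**Step 2 (Detection).** Let $\ell=i^*_{g-1}\ne i_g^*$, $c=\Delta^{chg}_{\ell,g}$ and $k=\lfloor2(1-\epsilon)L/c^2\rfloor$. Take $\nu=(\boldsymbol\mu_0,\dots,\boldsymbol\mu_{g-1})$. Fix the other changepoints, and let $P_t$ be the law under $\mu$ with $t_g=t$. Sums over $t$ range over its $U$ possible values.

Let $A_t$ be the event that an arm other than $\ell$ is pulled in $[t,t+k)$. Under $\nu$ each such pull is suboptimal, and it lies in at most $k$ of these intervals. Thus

$$\frac1U\sum_tP_\nu(A_t)\le T^{-1+o(1)}.$$

The event $A_t$ is determined by the policy's internal randomness, the rewards before round $t$, and $X_\ell(t),\dots,X_\ell(t+k-1)$. On these variables, the log likelihood ratio of $P_t$ to $P_\nu$ has law $\mathcal N(kc^2/2,kc^2)$ under $P_t$. By (5),

$$P_t(A_t)\le T^{1-\epsilon/2}P_\nu(A_t)+o(1).$$

The average of $P_t(A_t)$ therefore tends to zero. Outside $A_t$ we have $N_{\ell,g}\ge k$. Letting $\epsilon\downarrow0$ gives (D).

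**Step 3 (Confirmation).** Let $\ell=i^*_{g-1}$ and $j=i_g^*\ne\ell$. By (D), arm $\ell$ contributes at least $2$ to the sum in (C). Arm $j$ contributes $n_{j,g-1}(\Delta^{chg}_{j,g})^2$. This is also at least $2$ in two cases.

- If $\mu_g^*\ge\mu^*_{g-1}$, then $\Delta^{chg}_{j,g}\ge\Delta^{opt}_{j,g-1}$, and (E) applies.
- If $g\ge2$, $j=i^*_{g-2}$ and $\mu_g^*=\mu^*_{g-2}$, then $\Delta^{chg}_{j,g}=\Delta^{chg}_{j,g-1}$, and (D) at $g-1$ applies.

Assume that neither case holds. Consider arrays $\nu=(\boldsymbol\nu_0,\dots,\boldsymbol\nu_{g-1})$ with entries in $(0,1)$ such that

$$\nu_{i_k^*,k}=\mu_k^*\ \ (0\le k\le g-1),\qquad\nu_{j,g-1}=\mu_g^*. \tag{12}$$

Here segments $g-1$ and $g$ are merged, and we write $\boldsymbol\nu_g=\boldsymbol\nu_{g-1}$. Because the two cases are excluded, (12) forces no tie within a segment and no equality between consecutive means of an arm. Instances are therefore dense among these arrays.

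Fix such an instance $\nu$. Arm $j$ is suboptimal in its last segment, because $\mu_g^*<\mu^*_{g-1}$.

Fix the other changepoints and define $P_t$ as in Step 2. Let $A_t$ be the event that

$$\#\{s\in[t_{g-1},t):I_s\ne\ell\}+\#\{s\in[t,(2g+1)U]:I_s\ne j\}\le T^\epsilon.$$

By Markov's inequality, $P_t(A_t)\to1$ uniformly in $t$.

If $A_t$ and $A_{t'}$ both occur, then every round between $t$ and $t'$ is counted in at least one of them. Hence $|t-t'|\le2T^\epsilon$, and at most $2T^\epsilon+1$ of the events occur together.

On their union, arm $j$ is pulled at least $U/2$ times in $J_g$. Under $\nu$ this has probability at most $T^{-1+o(1)}$. Since $P_\nu$ does not depend on $t$,

$$\frac1U\sum_tP_\nu(A_t)\le\frac{2T^\epsilon+1}{U}\,P_\nu\Big(\bigcup_tA_t\Big)\le T^{-2+\epsilon+o(1)}.$$

Apply (4) to the histories up to round $(2g+1)U$, averaging over the whole placement. By (12), pulls of the arms that are optimal under $\mu$ contribute no divergence. Letting $\epsilon\downarrow0$, we obtain

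$$\sum_{k\le g}\ \sum_{i\ne i_k^*}n_{i,k}(\mu_{i,k}-\nu_{i,k})^2\ge4.$$

By density, this holds for every array satisfying (12). Take $\boldsymbol\nu_k=\boldsymbol\mu_k$ for $k\le g-2$. For $i\notin\{\ell,j\}$, take

$$\nu_{i,g-1}=\frac{n_{i,g-1}\mu_{i,g-1}+n_{i,g}\mu_{i,g}}{n_{i,g-1}+n_{i,g}}.$$

The inequality then becomes (C).

**Step 4 (Safety).** Let $i_0^*\ne0$ and $\alpha<1$. Fix $y\in(0,1)$ and $0<x<(1-\alpha)y$, and put

$$\rho=\frac{\alpha y}{(1-\alpha)y-x},\qquad I=(y-\mu_{0,0})^2+\rho(\mu_0^*-x)^2,$$

$$k_0=\lfloor2(1-\epsilon)L/I\rfloor,\qquad k=\lfloor\rho k_0\rfloor+1.$$

Let $\nu$ be the stationary instance with baseline mean $y$ and other means $\min\{\mu_{i,0},x\}$.

Stop the run when it selects its $(k_0+1)$-th baseline pull or its $k$-th non-baseline pull, whichever comes first, before that reward is observed. This takes $O(L)$ rounds, so it happens in segment $0$. Let $A$ be the event that the non-baseline pull comes first. On $A$, the budget under $\nu$ after this pull is at most

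$$\alpha yk_0-k\big((1-\alpha)y-x\big)<0.$$

Hence $P_\nu(A)\le1/T$.

Under $\mu$, the stopped log likelihood ratio is at most $k_0I/2$ plus a stopped martingale of variance at most $k_0I$. By (5) and Chebyshev's inequality, $P_\mu(A)\le T^{-\epsilon/2}+o(1)$. Outside $A$ we have $N_{0,0}>k_0$, so $n_{0,0}I\ge2(1-\epsilon)$. Letting $\epsilon\downarrow0$ and taking the infimum over $x$ and $y$ gives (S). $\blacksquare$

### A.4 Proof of Theorem 3

The regret bound follows from Theorem 1, and $C_0\le C$ holds by definition.

**Step 1 (Active changepoints).** Call $g$ *active* if $i_g^*\ne i^*_{g-1}$ and the second entry in (2) is strictly larger than the first. Write

$$\Delta'=\Delta^{opt}_{i_g^*,g-1},\qquad \Delta''=\Delta^{opt}_{i_{g-1}^*,g},\qquad s=\mu^*_{g-1}-\mu^*_g.$$

Then $\kappa^{new}_g=(\Delta'-s)^2$ and $\kappa^{old}_g=(\Delta''+s)^2$. If $s\le0$, then (E) and (D) show that $g$ is not active.

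For active $g$, put $v=s/\Delta'>0$ and $u=s/\Delta''>0$. Applying (E) to both arms gives $(1-v)^2+(1+u)^2<2$. In particular,

$$u<v,\qquad |1-v|<1. \tag{13}$$

**Step 2 (The factor $5/4$).** By (E), the cost added at an active $g$ is at most

$$\Delta''\left[\frac{4-2(1-v)^2}{(\Delta'')^2(1+u)^2}-\frac2{(\Delta'')^2}\right]=\frac2s\cdot\frac{u(2v-v^2-2u-u^2)}{(1+u)^2}.$$

The AM–GM inequality gives

$$\tfrac32uv^2+18u^2+v\ge9uv,\qquad \tfrac{25}4uv^2+u\ge5uv.$$

Hence $14uv\le8uv^2+18u^2+u+v$, which implies

$$8u(2v-v^2-2u-u^2)\le(1+2u)(u+v)\le(1+u)^2(u+v).$$

The added cost is therefore at most $\frac18(2/\Delta'+2/\Delta'')$. This is at most one eighth of the contribution to $C_0$ of the pairs $(i_g^*,g-1)$ and $(i^*_{g-1},g)$. Each pair is charged by at most two changepoints. Thus $\operatorname{cost}(n^\circ)\le\frac54C_0$.

**Step 3 (Two arms).** Each segment now has one suboptimal arm, so we drop the arm index. For a feasible $n$, let $d_g=\Delta^{opt}_g(n_g-n_g^\circ)$.

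If $d_g<0$, then $g$ is active, and $n^\circ$ satisfies (C) at $g$ with equality. Since $n$ also satisfies (C),

$$\kappa^{new}_g(n_{g-1}-n^\circ_{g-1})\ge\kappa_g^{old}(n_g^\circ-n_g).$$

By (13), this gives

$$d_{g-1}\ge\frac{\Delta'\kappa_g^{old}}{\Delta''\kappa_g^{new}}\,|d_g|=\frac vu\cdot\frac{(1+u)^2}{(1-v)^2}\,|d_g|\ge|d_g|.$$

Every negative term is thus offset by the term just before it. Hence $\operatorname{cost}(n)-\operatorname{cost}(n^\circ)=\sum_gd_g\ge0$. $\blacksquare$

### A.5 Proof of Theorem 4

Give arms $0,1,2$ the means

$$\boldsymbol\mu_0=(0.900,\ 0.898,\ 0.100),\qquad\boldsymbol\mu_1=(0.889,\ 0.899,\ 0.500).$$

Any further arm moves from $0.1$ to $0.1+0.05/K$. The baseline is initially optimal, so (S) is absent. We have

$$\underline n_{1,0}=500000,\qquad\underline n_{2,0}=3.125,\qquad\underline n_{0,1}=20000,\qquad\underline n_{2,1}=2/0.399^2.$$

Under $\underline n$, arms $0$ and $1$ contribute $2.42$ and $0.5$ to the sum in (C).

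**Step 1 (Sampling in advance is cheap).** Triple $n_{2,0}$ and double $n_{2,1}$. Arm $2$ then contributes more than $1.09$, so the allocation is feasible. The added cost is $5+2/0.399<11$. Hence $C(\mu)<C_0(\mu)+11$.

**Step 2 (A policy optimal without changes cannot sample in advance).** On the stationary instance $(\boldsymbol\mu_0)$, the unique optimal allocation is $\underline n_{\cdot,0}$. Suppose that an admissible policy attains the optimal constant there. By Lemma 1, it pulls each arm $i\ge1$ an expected $(\underline n_{i,0}+o(1))L$ times over the whole horizon.

The instances $\mu$ and $(\boldsymbol\mu_0)$ agree before $t_1$. Hence every finite limit point $n$ of this policy on $\mu$ has $n_{\cdot,0}=\underline n_{\cdot,0}$.

Each arm $i\geq1$ contributes at most $n_{i,0}(\Delta^{chg}_{i,1})^2$ to (C). This equals $0.5$ for each of arms $1$ and $2$, and it sums to less than $0.02$ over the further arms. Feasibility therefore requires $0.011^2\,n_{0,1}\ge2.98$, which gives $n_{0,1}>24600$. It follows that

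$$\operatorname{cost}(n)>C_0(\mu)+0.01\cdot4600=C_0(\mu)+46>C(\mu)+35.$$

The theorem now follows from Lemma 1, exactly as Theorem 2 did. $\blacksquare$
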